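# How many solver calls does it take to certify the solution set of an uncertain variational inequality?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fabiani, Margellos and Goulart certify the whole solution set of a scenario-based variational inequality by counting the sampled constraints that touch it. For affine constraints, they call a black-box solver once per sampled face of the feasible set. We study how far this number of calls can be reduced. Our benchmark is the size $\kappa$ of a geometric certificate for the count, which can be checked with $\kappa$ calls.

We construct monotone problems in $\mathbb R^5$ with $K$ scenarios and $\kappa=O(K^{2/3}\ln K)$ on which every randomized black-box procedure needs order $K/\ln K$ calls, even to find a support subsample of size $K/2$. In higher fixed dimension, the exponent $2/3$ can be made arbitrarily small. Conversely, for continuous pseudomonotone problems in $\mathbb R^n$ with affine constraints and a solution set of dimension $m\ge2$, we enumerate the touching constraints to tolerance $\eta$ with $O_m(n+\kappa^{(\lfloor m/2\rfloor+1)/2}\ln^2(1/\eta))$ calls. The optimal exponent of $\kappa$ is therefore $1$ in dimensions two and three, is $3/2$ in dimension five, and tends to infinity with the dimension.

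## 1 Introduction

Variational inequalities (VIs) give a common language to convex programs, traffic equilibria and noncooperative games [3]. Given a convex set $\mathcal X\subseteq\mathbb R^n$ and a mapping $F:\mathcal X\to\mathbb R^n$, the problem $\mathrm{VI}(\mathcal X,F)$ asks for $x^\star\in\mathcal X$ with

$$(y-x^\star)^\top F(x^\star)\ge0\quad\text{for all }y\in\mathcal X.\tag{1}$$

When the constraints are uncertain, the scenario approach enforces $K$ sampled instances of them. Fabiani, Margellos and Goulart [1] bound the probability that a fresh instance excludes some solution of the sampled problem. Their bound depends on the size of a *support subsample*, a subset of the data that reproduces the solution set.

The solution set is rarely known explicitly, and a solver returns only one of its points. For affine constraints, [1, Alg. 1] therefore runs the solver once for each sample that meets the feasible set. In the largest experiment of [1], this takes 469 runs and yields 9 support samples. We ask whether so many runs are needed when a much shorter proof of the final count exists.

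### 1.1 Literature review and main contributions

The statistical part of [1] rests on [4]. Sharper bounds are available under a preference property [6], and their tightness is studied in [7, 8]. These works do not give lower bounds on the cost of finding a support subsample.

On the computational side, the greedy methods of [4, 5] solve $K$ problems. Shortcuts for a single optimizer or equilibrium appear in [9, 10]. For aggregative games with a known affine mapping, [2] uses one equilibrium computation and one linear feasibility problem per facet. We know of no earlier lower bound for the black-box setting of [1].

The closest result is geometric. Har-Peled, Jones and Rahul [11] use a separation oracle to decide which of $N$ points lie in an unknown convex body, a problem related to ours by polarity. In the plane, they come within a factor $O(\log^2N)$ of an instance-dependent lower bound, without any tolerance. Their three-dimensional bound involves the largest subset in convex position, which in our setting is at least the number of sampled facets. Our upper bound thus has a planar precedent, and its interest lies in dimension three and above.

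Our contributions are as follows.

- We show that the budget of [1] is optimal up to a logarithm, even on fixed-dimensional instances with polynomially smaller certificates. The hard mappings are Lipschitz gradients of convex functions.
- We give a procedure whose number of calls is governed by the certificate size. The exponent depends on the dimension of the solution set, and the ambient dimension enters additively.
- We determine the optimal exponent in dimensions two, three and five.

Several ingredients are borrowed. The lower bound uses the incidence grid of Elekes [14], in a higher-dimensional form as in [15], and the squaring lift used by Erickson [13] for halfspace emptiness. The upper bound uses an incidence theorem of Chan and Har-Peled [12]. Turning large complete bipartite subgraphs into a short sequence of questions is an idea from communication complexity [16].

### 1.2 Paper organization

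Section 2 defines the model and states the results. Sections 3 and 4 prove the lower and upper bounds, respectively. Section 5 interprets them for games.

### 1.3 Notation

We write $[Q]=\{1,\dots,Q\}$. The closed Euclidean unit ball is $\mathbb B$, and $\mathrm{proj}_D$ is the projection onto $D$. The distance between two sets is the infimum of the distances between their points. Halfspaces are closed. The positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on $m$ and may change between occurrences.

## 2 Problem statement and main results

### 2.1 Background on VIs

A mapping $F$ is *pseudomonotone* if $(y-z)^\top F(z)\ge0$ implies $(y-z)^\top F(y)\ge0$. Every monotone mapping has this property.

**Lemma 1** ([3, Cor. 2.2.5, Th. 2.3.5]). *A VI with a continuous pseudomonotone mapping on a nonempty compact convex set has a nonempty compact convex solution set.*

We repeatedly use that $x$ solves (1) exactly when it minimizes the linear function $y\mapsto F(x)^\top y$ over $\mathcal X$. By convexity, local minimality suffices.

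### 2.2 Uncertain VIs and the black-box model

**Standing Assumption 1.** *The set $\mathcal X\subseteq\mathbb B\subset\mathbb R^n$ is a polytope, and $F$ is continuous and pseudomonotone on $\mathcal X$. Each scenario $\delta^{(i)}$, $i\in[K]$, contributes a halfspace $\mathcal X_i$. The set $\mathcal X_{\delta_K}=\mathcal X\cap\bigcap_i\mathcal X_i$ is nonempty.*

The inclusion in $\mathbb B$ only fixes the scale. Scenarios with several affine inequalities can be treated one inequality at a time.

Let $\Omega$ be the solution set of $\mathrm{VI}(\mathcal X_{\delta_K},F)$, and let $m=\dim\Omega$. Define

$$\mathcal F_i=\mathcal X_{\delta_K}\cap\mathrm{bdry}(\mathcal X_i),\qquad \mathcal A_K=\{i:\mathcal F_i\ne\emptyset\}.$$

Sample $i$ *touches* $\Omega$ if its face $\mathcal F_i$ meets $\Omega$. These are the samples that [1, Alg. 1] sets out to count, using $|\mathcal A_K|$ calls. A set $I\subseteq[K]$ is a *support subsample* if enforcing only the samples in $I$ gives the same solution set $\Omega$.

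**Lemma 2.** *Every $I\subseteq[K]$ that contains all touching samples is a support subsample.*

*Proof.* Let $\Omega_I$ be the solution set for $I$, and let $O$ be the open set on which all omitted inequalities are strict. Then $\Omega\subseteq O$. The two feasible sets agree on $O$, and being a solution is a local property, so $\Omega_I\cap O=\Omega$. Hence $\Omega$ is nonempty, closed and relatively open in the connected set $\Omega_I$. The two sets therefore coincide. ∎

**Definition 1** (Solver call). A procedure knows all constraints but has no description of $F$. In one *call*, it chooses a nonempty compact convex set $\mathcal Y\subseteq\mathcal X$. It receives one exact solution $y$ of $\mathrm{VI}(\mathcal Y,F)$, together with $F(y)$. All other computation is free.

Calls may be adaptive. A call on a singleton evaluates $F$, so the model also includes methods based on evaluations of the mapping.

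**Definition 2** (Enumeration and certificate size). Fix $\eta\in(0,1/2]$. A sample $i\in\mathcal A_K$ is *near* if $\mathrm{dist}(\mathcal F_i,\Omega)<\eta$. An *$\eta$-enumeration* is a set of near samples that contains every touching sample.

Let $s$ be the number of near samples. Let $h$ be the least number of halfspaces, each at distance at least $\eta$ from $\Omega$, whose union contains the faces of all other samples. The *certificate size* is $\kappa=\max\{1,s+h\}$.

By Lemma 2, an $\eta$-enumeration is a support subsample. Separating each face from $\Omega$ individually gives $s+h\le|\mathcal A_K|$. The certificate can be much smaller. For example, if a box contains $\Omega+\eta\mathbb B$ and misses the faces of all samples that are not near, then $h\le2n$ for any $K$. Given the $h$ halfspaces, $h$ calls verify that the near samples form a support subsample (see §4.1).

### 2.3 Bounds on the number of solver calls

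**Theorem 1.** *Fix integers $r\ge0$ and $m\ge(r+1)(2r+5)$. For infinitely many $K$, there are a polytope $\mathcal X\subset\mathbb R^m$, $K$ sampled halfspaces with $|\mathcal A_K|=K$, and a finite family $\mathfrak F$ of mappings satisfying Standing Assumption 1, with the following properties.*

1. *Each $F\in\mathfrak F$ is a 1-Lipschitz gradient of a convex function. The solution set of every subsample has dimension $m$.*
2. *For $\eta=K^{-C}$ and each $F\in\mathfrak F$, at most one sample is near, and*
$$\kappa\le CK^{2/(r+3)}\ln K.\tag{2}$$
3. *Let the solver return the solution of least norm. Suppose that a randomized procedure makes at most $T$ calls and, for every $F\in\mathfrak F$, returns a support subsample of size at most $K/2$ with probability at least $3/4$. Then*
$$T\ge cK/\ln K.$$

*For every $m\ge2$, the same statement holds with (2) replaced by $\kappa\le K$.*

By item 1, these instances also satisfy the assumption of [1] that sampling preserves the affine hull of the solution set.

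**Theorem 2.** *Under Standing Assumption 1, for any exact solver and any $\eta\in(0,1/2]$, the deterministic Algorithm 1 returns an $\eta$-enumeration after at most*

$$C\left(n+\kappa^{\gamma_m}\ln^2\frac1\eta\right)\ \text{calls},\qquad \gamma_m=\max\left\{1,\frac{\lfloor m/2\rfloor+1}{2}\right\}.$$

*It calls the solver only on polytopes, and needs to know neither $m$ nor $\kappa$.*

To compare the bounds, consider all instances with $n=m$. Let $e_m$ be the infimum of the exponents $a\ge0$ for which some procedure returns an $\eta$-enumeration, with probability at least $3/4$, using at most $\kappa^a\,\mathrm{polylog}(K/\eta)$ calls.

**Corollary 1.** *For $m\ge2$ we have $1\le e_m\le\gamma_m$. Moreover, $e_m\ge(r+3)/2$ whenever $m\ge(r+1)(2r+5)$. In particular,*

$$e_2=e_3=1,\qquad e_5=\tfrac32,\qquad e_m\to\infty.$$

*Proof.* Theorem 2 gives the upper bound. On the instances of Theorem 1, an $\eta$-enumeration is a support subsample of size at most one, and $\ln(K/\eta)=O(\ln K)$. Comparing items 2 and 3 gives the lower bounds. ∎

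## 3 Solution sets with hidden certificates

We associate the samples with points of a grid, and hide a random collection of hyperplanes that covers this grid. After a lift, the hidden hyperplanes provide a small certificate. We then show that each call reveals very little about them.

### 3.1 The mappings

For a nonempty polytope $D\subseteq\mathcal X\subset\mathbb R^m$, set

$$F_D(x)=x-\mathrm{proj}_D(x).$$

This is the 1-Lipschitz gradient of the convex function $\frac12\mathrm{dist}(\cdot,D)^2$. The solutions of $\mathrm{VI}(\mathcal Y,F_D)$ are the points of $\mathcal Y$ closest to $D$. In particular, they form the set $\mathcal Y\cap D$ whenever it is nonempty.

The least-norm solver answers a call on $\mathcal Y$ with $y$ and $F_D(y)=y-z$, where $(y,z)$ is the unique lexicographic minimizer of $(\|y-z\|,\|y\|)$ over $\mathcal Y\times D$. We call $(y,z)$ the *optimal pair* for $(\mathcal Y,D)$. The next lemma is the usual Helly argument of scenario optimization, as in [17].

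**Lemma 3.** *Let $D$ be defined within $\mathcal X$ by finitely many affine inequalities, and let $(y,z)$ be the optimal pair for $(\mathcal Y,D)$. There is a set of at most $m$ of these inequalities, called a basis, with the following property. If a polytope $D'\subseteq\mathcal X$ contains $z$ and satisfies the basis, then $(y,z)$ is the optimal pair for $(\mathcal Y,D')$.*

*Proof.* Both objectives are convex, so the pairs in $\mathcal Y\times\mathcal X$ with a strictly smaller lexicographic value form a convex set. Its projection $S$ onto the second factor is convex and has no point satisfying all the inequalities.

The inequalities alone have a common solution. By Helly's theorem, at most $m$ of them already have no common solution in $S$. Thus $D'\cap S=\emptyset$, and $(y,z)$ remains optimal. ∎

### 3.2 The incidence structure

Put $d=2r+1$ and let $Q$ be a large integer. Consider the grid $U=[Q]^d\times[Q^2]\subset\mathbb R^{d+1}$, with coordinates $(\xi,\upsilon)$. Let $\mathcal L$ consist of the hyperplanes

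$$\upsilon=\sigma^\top\xi+\tau,\qquad\sigma\in[Q]^d,\quad\tau\in\mathbb Z\cap[-dQ^2,Q^2].$$

Then $|U|=Q^{d+2}$ and $|\mathcal L|\le(d+2)Q^{d+2}$. Each grid point lies on exactly $Q^d$ hyperplanes, one for each slope $\sigma$. Each hyperplane contains at most $Q^d$ grid points, one for each $\xi$. Set $w=Q^r+1$.

**Lemma 4.** *Two distinct points of $U$ lie on at most $Q^{d-1}$ common hyperplanes. For large $Q$, there is also a set $U_K\subseteq U$ of size $K\in[Q^{r+3}/2,\,2Q^{r+3}]$ such that:*

- *(a) each hyperplane contains at most $2Q^{r+1}$ points of $U_K$;*
- *(b) any $w$ distinct hyperplanes have at most $\ln Q$ common points in $U_K$.*

*Proof.* An affine subspace of dimension $e$ projects injectively onto some $e$ coordinates. It therefore contains at most $Q^e$ points of $[Q]^d$.

Two distinct grid points with the same $\xi$ share no hyperplane. If their $\xi$-coordinates differ, the slopes of their common hyperplanes satisfy a nontrivial affine equation. This proves the first claim.

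Now take $w$ distinct hyperplanes with a common point. Their slopes are distinct, so their affine hull has dimension at least $r+1$. Subtracting the hyperplane equations confines $\xi$ to an affine subspace of dimension at most $d-r-1=r$. Since $\xi$ determines $\upsilon$, there are at most $Q^r$ common grid points.

Retain each point of $U$ independently with probability $Q^{-r}$. The bounds on $K$ and property (a) hold with probability tending to one, by Chernoff's inequality and a union bound.

For (b), each intersection retains at most one point in expectation. It therefore retains at least $t$ points with probability at most $1/t!$. There are at most $|\mathcal L|^{d+1}$ nonempty intersections, because each is determined by at most $d+1$ hyperplanes. Since $\lceil\ln Q\rceil!$ grows faster than every power of $Q$, a union bound proves (b). ∎

### 3.3 The scenario-based VIs

Let $v$ map a point of $\mathbb R^{d+1}$ to its monomials of degrees one and two. There are $(d+1)(d+4)/2=(r+1)(2r+5)$ of these. Set $\mathcal X=\mathrm{conv}\,v(U)$. This polytope is full-dimensional, since no nonzero quadratic polynomial vanishes on the grid when $Q\ge3$.

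If $m$ is larger, multiply $\mathcal X$ by a cube $[-1,1]^{m-(r+1)(2r+5)}$ and append zeros to $v$. Finally, shrink both by a factor polynomial in $Q$ so that $\mathcal X\subseteq\mathbb B$.

Every polynomial of degree at most two is an affine function of $v$. For $\ell=(\sigma,\tau)\in\mathcal L$ and $u\in U$, define affine functions on $\mathbb R^m$, independent of any appended coordinates, by

$$g_\ell(v(\xi,\upsilon))=(\upsilon-\sigma^\top\xi-\tau)^2,\qquad h_u(v(\xi,\upsilon))=\|(\xi,\upsilon)-u\|^2.$$

They take nonnegative integer values on $v(U)$, and their gradients have norm at most $Q^C$. If $u\in\ell$, then

$$g_\ell\le(dQ^2+1)\,h_u\quad\text{on }\mathcal X.\tag{3}$$

Indeed, Cauchy–Schwarz gives (3) on $v(U)$, and both sides are affine.

Put $\theta=1/(4w)$. The $K$ scenarios are indexed by $u\in U_K$ and impose

$$h_u(x)\ge\frac{\theta}{2(dQ^2+1)}.\tag{4}$$

The point $v(u)$ violates its own scenario and satisfies all the others. Hence no scenario is redundant, and $|\mathcal A_K|=K$.

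For $B\subseteq\mathcal L$, let $D_B$ be the set of $x\in\mathcal X$ satisfying

$$\sum_{\ell\in J}g_\ell(x)\ge\frac14\quad\text{for all }J\subseteq\mathcal L\text{ with }|J|=w,\tag{5}$$

$$g_\ell(x)\ge\theta\quad\text{for all }\ell\in B.\tag{6}$$

The inequalities (5) do not depend on $B$. Their purpose is the following consequence of $w\theta=1/4$:

$$x\text{ satisfies (5)}\quad\Longrightarrow\quad|\{\ell:g_\ell(x)<\theta\}|\le w-1=Q^r.\tag{7}$$

For $u\in U_K$, obtain $D_{B,u}\supseteq D_B$ by deleting the inequalities in (5)–(6) that $v(u)$ violates. By integrality, these are exactly the inequalities (5) with $u\in\bigcap_{\ell\in J}\ell$ and the inequalities (6) with $u\in\ell$.

Let $q=4(d+3)Q^{-d}\ln Q$. Call $B$ *good* if $|B|\le2q|\mathcal L|$ and, for all distinct $u,u'\in U$, some member of $B$ contains $u'$ but not $u$.

Draw $B$ by including each hyperplane independently with probability $q$. Then $B$ is good with probability tending to one. The size condition follows from Chernoff's inequality. By Lemma 4, the other condition fails with probability at most $|U|^2e^{-qQ^d/2}=Q^{-2}$.

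Our family is

$$\mathfrak F=\{F_{D_B},\ F_{D_{B,u}}:\ B\text{ good},\ u\in U_K\}.$$

**Lemma 5.** *The family $\mathfrak F$ satisfies items 1 and 2 of Theorem 1. For $F_{D_{B,u}}$, every support subsample contains $u$.*

*Proof.* The average of the points of $v(U)$ is interior to $\mathcal X$. All $g_\ell$ and $h_u$ are at least $1/2$ there. A neighbourhood of this point satisfies (4)–(6), so it lies in the solution set of every subsample. This proves item 1.

Let $G_\ell=\{x:g_\ell(x)\le\theta/2\}$. By (3) and (4), $G_\ell$ contains the face $\mathcal F_{u'}$ whenever $u'\in\ell$. If inequality (6) for $\ell$ is present, then $G_\ell$ is at distance at least $\theta/(2\|\nabla g_\ell\|)\ge K^{-C}$ from $\Omega$.

Since $B$ is good, such halfspaces cover all faces for $F_{D_B}$, and all faces other than $\mathcal F_u$ for $F_{D_{B,u}}$. Thus at most one sample is near, and

$$\kappa\le|B|+1\le CQ^2\ln Q\le CK^{2/(r+3)}\ln K.$$

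Finally, $F_{D_{B,u}}$ vanishes at $v(u)$. This point is a solution whenever sample $u$ is omitted, but it is infeasible for the full multisample. ∎

**Lemma 6.** *Draw $B$ as above, and run a deterministic procedure for at most $T$ calls on $F_{D_B}$. For large $Q$, one can mark a subset of $U_K$, of expected size at most $CT\ln Q$, so that for every unmarked $u$ the procedure receives the same answers on $F_{D_{B,u}}$.*

*Proof.* We compute the solver's answers while inspecting membership in $B$ only when needed. Let $B'$ be the set of members found so far. It is initially empty and is kept between calls.

To answer a call on $\mathcal Y$, compute the optimal pair $(y,z)$ for $(\mathcal Y,D_{B'})$. Inspect every uninspected hyperplane with $g_\ell(z)<\theta$. By (7), there are at most $Q^r$ of them. If any belong to $B$, add them to $B'$ and repeat. Otherwise $z\in D_B$. Since $D_B\subseteq D_{B'}$, the pair is then optimal for $(\mathcal Y,D_B)$ and gives the true answer.

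Let $f$ be the final size of $B'$. Each repetition either completes a call or enlarges $B'$, so at most $Q^r(T+f)$ hyperplanes are inspected. Conditionally on the past, each belongs to $B$ with probability $q$. Therefore $\mathbb Ef\le qQ^r(T+\mathbb Ef)$. For large $Q$ we have $qQ^r\le1/2$, whence

$$\mathbb Ef\le2qQ^rT.$$

For each call, fix a basis from Lemma 3 for the last problem $(\mathcal Y,D_{B'})$ solved in that call. Mark $u\in U_K$ if $v(u)$ violates an inequality (5) in one of these bases, or if $u$ lies on a member of the final $B'$. By Lemma 4, the expected number of marked points is at most

$$mT\ln Q+2Q^{r+1}\,\mathbb Ef\le mT\ln Q+4qQ^{d}T\le CT\ln Q.$$

If $u$ is unmarked, no inequality in any of the bases is deleted in forming $D_{B,u}$. This set also contains every final $z$, because it contains $D_B$. Lemma 3 and induction over the calls show that all answers are unchanged. ∎

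### 3.4 Proof of Theorem 1 and discussion

*Proof.* By Lemma 5, it remains to prove item 3. Draw independently the set $B$, a uniform point $u\in U_K$, and the random seed of the procedure. Run the procedure on $F_{D_B}$, stopping after at most $T$ calls.

Consider the event that $B$ is good, the output omits $u$, and $u$ is unmarked. For good $B$, the output omits at least half the samples with probability at least $3/4$. The run is independent of $u$. By Lemma 6, the event therefore has probability at least

$$\frac38-o(1)-\frac{CT\ln Q}{K}.$$

On this event, the run on $F_{D_{B,u}}$ with the same seed gives the same output. By Lemma 5, that output is not a support subsample. The procedure fails with probability at most $1/4$ on each member of $\mathfrak F$, so the displayed quantity is at most $1/4$. Hence $T\ge cK/\ln K$.

For the last assertion, take $U=[K]$ with $K\ge3$ and $v(\xi)=(\xi,\xi^2)$. Append coordinates and rescale as before. Let scenario $u$ impose $h_u\ge1/4$, and set

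$$D=\{x\in\mathcal X:h_u(x)\ge1/2\text{ for all }u\}.$$

Let $D_u$ omit the inequality for $u$, and take $\mathfrak F=\{F_D\}\cup\{F_{D_u}:u\in[K]\}$.

The average of $v(U)$ satisfies all these inequalities strictly, which gives item 1. The halfspaces $\{h_u\le1/4\}$ give item 2 with $\kappa\le K$. For item 3, mark the indices that occur in the bases of the calls on $F_D$. There are at most $mT$ of them. Every support subsample for $F_{D_u}$ contains $u$, so the preceding argument applies. ∎

The size $K/2$ is already too large for a useful risk bound. Any function $\varepsilon$ admitted by [1, Th. 1] satisfies $\binom Kj(1-\varepsilon(j))^{K-j}<1$ for $j<K$. Since $\binom Kj\ge(K/(K-j))^{K-j}$, this forces $\varepsilon(j)\ge j/K$. On our instances, obtaining a level below $1/2$ by applying that theorem to the given multisample thus takes order $K/\ln K$ calls, although one sample suffices as a support subsample.

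## 4 Computation of a support subsample with fewer calls

### 4.1 Support subsample computation

By Lemma 1, the VI on any nonempty face is solvable, whether or not that face meets $\Omega$. Solvability alone therefore cannot identify touching samples. We use the following test.

**Lemma 7.** *Let $\mathcal C$ be closed and convex, and let $y$ solve $\mathrm{VI}(\mathcal X_{\delta_K}\cap\mathcal C,F)$. If $\Omega$ meets $\mathrm{int}(\mathcal C)$, then $y\in\Omega$.*

*Proof.* Take $z\in\Omega\cap\mathrm{int}(\mathcal C)$. Then $(y-z)^\top F(z)\ge0$, so pseudomonotonicity gives $F(y)^\top z\le F(y)^\top y$. Thus $z$, like $y$, minimizes $x\mapsto F(y)^\top x$ over $\mathcal X_{\delta_K}\cap\mathcal C$. Since $z$ is interior to $\mathcal C$, it is a local, and hence global, minimizer over $\mathcal X_{\delta_K}$. The point $y$ has the same value, so $y\in\Omega$. ∎

Given $F(y)$, a linear program decides whether $y\in\Omega$. One call therefore *tests* $\mathcal C$. A positive test supplies a point of $\Omega\cap\mathcal C$, and a negative test proves that $\Omega\cap\mathrm{int}(\mathcal C)=\emptyset$. If $\mathcal C$ misses the feasible set, we declare the test negative. Testing slight enlargements of the halfspaces in Definition 2 verifies a certificate with $h$ calls.

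Put $\rho=\eta/10$, and fix a polytope $P$ with $5\rho\mathbb B\subseteq P\subseteq6\rho\mathbb B$. To *probe* a polytope $W$, test $W+P$. Then

$$\text{positive}\ \Rightarrow\ \mathrm{dist}(W,\Omega)\le6\rho,\qquad\text{negative}\ \Rightarrow\ \mathrm{dist}(W,\Omega)\ge5\rho.\tag{8}$$

Probing every face gives an $\eta$-enumeration within the budget $|\mathcal A_K|$ of [1]. To do better, we choose probes for which both outcomes make progress.

We use the following theorem of Chan and Har-Peled [12]. Consider $N$ points and $N$ halfspaces in $\mathbb R^m$, $m\ge2$, such that no $t$ of the halfspaces contain $t$ common points. Then the number of point–halfspace containments is

$$O\big(t^{1/\gamma_m}N^{2-1/\gamma_m}+tN\big).\tag{9}$$

**Lemma 8.** *Let $Y\subset\mathbb R^m$ be finite and nonempty. Let $\mathcal H$ be a nonempty finite family of halfspaces, each containing at least $\epsilon|Y|$ points of $Y$, where $\epsilon>0$. Then some set of at least $\alpha|Y|$ points of $Y$ is contained in at least $\alpha|\mathcal H|$ of the halfspaces, where $\alpha=c\epsilon^{\gamma_m}$.*

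*Proof.* If $m<2$, embed the configuration in the plane. Enlarge the halfspaces slightly so that no point lies on a boundary and no containment changes. Replace each point by $|\mathcal H|$ nearby copies and each halfspace by $|Y|$ nearby copies, preserving containments. There are now $N=|Y||\mathcal H|$ objects of each kind and at least $\epsilon N^2$ containments.

Let $t\ge1$ be the largest integer such that some $t$ halfspaces contain $t$ common points. Applying (9) with $t+1\le2t$ gives $\epsilon\le C(t/N)^{1/\gamma_m}$. The copies involved come from at least a fraction $t/N$ of the original objects of each kind. ∎

---

**Algorithm 1** (Enumeration of the touching samples)

**Initialization.**

**(I1)** Obtain $x_0\in\Omega$ with one call, and set $E=\{x_0\}$. For each vector $e$ of an orthonormal basis of the directions orthogonal to $E$, test both halfspaces $\{x:\pm e^\top(x-x_0)\ge\rho/\sqrt n\}$. If a test supplies a point $y$, replace $E$ by $\mathrm{aff}(E\cup\{y\})$ and restart these tests. Continue until all are negative.

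**(I2)** Choose a $\rho$-net $Z\subset E$ of $\mathrm{proj}_E(\mathbb B)$ with at most $(3/\rho)^{\dim E}$ points. For $i\in\mathcal A_K$, set $Z_i=\{z\in Z:\mathrm{dist}(z,\mathcal F_i)\le2\rho\}$. Let $\mathcal R$ be the family of all intersections of $Z$ with halfspaces.

**(I3)** Initially no point of $Z$ is *cleared*. A point is *pending* if it is not cleared and belongs to some $Z_i$ for which (S1) has not been performed. Set $I=\emptyset$ and $k=1$, and let $N$ be the number of pending points. A set is *heavy* if it currently contains at least $N/(2k)$ pending points.

**Iteration.** While some point is pending, perform the first applicable step.

**(S1)** If some $Z_i$ is heavy and $i$ has not yet been treated, probe $\mathcal F_i$. If the outcome is positive, add $i$ to $I$. Otherwise clear all points of $Z_i$.

**(S2)** If $\mathcal R$ has heavy members, apply Lemma 8 in $E$ to these members and the pending points, with $\epsilon=1/(2k)$. Let $W$ be the resulting point set, and probe $\mathrm{conv}\,W$. If the outcome is positive, delete from $\mathcal R$ every set containing $W$. Otherwise clear all points of $W$.

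**(S3)** Double $k$.

After each step, if at most $N/2$ points are pending, reset $N$ to their number.

**Output.** Return $I$.

---

*Proof of Theorem 2.* **Initialization.** In (I1), $E$ remains inside $\mathrm{aff}(\Omega)$, and each positive test increases its dimension. This step takes at most $1+2n(m+1)$ calls. At its end, $\Omega\subseteq E+\rho\mathbb B$, so each point of $\Omega$ is within $2\rho$ of $Z$.

Halfspaces in $E$ have VC dimension at most $m+1$. Sauer's lemma therefore gives $|\mathcal R|\le(|Z|+1)^{m+1}$. Thus both $\ln|Z|$ and $\ln|\mathcal R|$ are $O(\ln(1/\eta))$.

**Correctness.** By (8), every sample in $I$ is near, and every cleared point is at distance at least $3\rho$ from $\Omega$.

Suppose that sample $i$ touches $\Omega$ at $x$. A point of $Z$ within $2\rho$ of $x$ belongs to $Z_i$ and is never cleared. The algorithm can therefore stop only after probing $\mathcal F_i$ in (S1). That probe is positive, so $i\in I$.

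**The value of $k$.** Let $G_1,\dots,G_h$ be the halfspaces of Definition 2, and set

$$R_j=\{z\in Z:\mathrm{dist}(z,G_j)\le2\rho\}.$$

Each $R_j$ initially belongs to $\mathcal R$. If it is nonempty, its convex hull is at distance at least $8\rho$ from $\Omega$. By (8), no $R_j$ is ever deleted.

Every pending point lies in some $R_j$, or in $Z_i$ for an untreated near sample $i$. Hence at most $\kappa$ such sets cover the pending points, of which there are more than $N/2$. If $k\ge\kappa$, one of these sets is heavy and (S3) is not reached. Consequently $k<2\kappa$ throughout.

**The number of calls.** Positive probes in (S1) occur at most $\kappa$ times in total. To count the other probes, divide the run into epochs during which $k$ and $N$ are constant. Put $\alpha=c(2k)^{-\gamma_m}$. The pending set only shrinks. Within an epoch, the family of heavy members of $\mathcal R$ therefore only shrinks as well. In one epoch:

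- A negative probe in (S1) removes at least $N/(2k)$ pending points. There are at most $k$ such probes.
- A negative probe in (S2) removes at least $\alpha N/2$ pending points. There are at most $\lceil1/\alpha\rceil$ such probes.
- A positive probe in (S2) deletes at least a fraction $\alpha$ of the heavy members of $\mathcal R$. There are $O(\alpha^{-1}\ln(1/\eta))$ such probes.

An epoch thus uses $O(k^{\gamma_m}\ln(1/\eta))$ calls. At most $1+\log_2|Z|$ epochs end by resetting $N$. The bounds for the epochs that end by doubling $k$ form a geometric series. Since $k<2\kappa$, summing proves both termination and the stated bound. ∎

### 4.2 Computational aspects

Theorem 2 counts exact solver calls. It does not bound the auxiliary work or the number of facets of the probed polytopes, both of which may be large. Interleaving Algorithm 1 with the procedure that probes each face attains the smaller of the two budgets, up to a factor of two.

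The initialization also applies to general closed convex constraints, a case left open in [1] because their boundaries need not be convex. After (I1) and (I2), probe every singleton of $Z$. Return the samples $i$ for which some point of $Z_i$ has a positive probe. Every touching sample is returned, and every returned sample satisfies $\mathrm{dist}(\mathcal F_i,\Omega)\le8\rho<\eta$. This gives an $\eta$-enumeration with $O(n+\eta^{-m})$ calls, all on convex sets. Lemma 2 still applies, with $O$ the intersection of the interiors of the omitted constraint sets.

## 5 Application to robust game theory

Consider $m$ agents, each controlling one coordinate of $x$ under the shared constraint $x\in\mathcal X_{\delta_K}$. Give every agent the cost $\frac12\mathrm{dist}(x,D)^2$. This is a jointly convex potential game with game mapping $F_D$, and its variational generalized Nash equilibria form the set $\Omega$.

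Theorem 1 therefore holds for games with identical, continuously differentiable convex costs, provided that these costs are accessed through the calls of Definition 1. The difficulty does not come from a poor error bound, since $\|F_D(x)\|=\mathrm{dist}(x,D)$.

In the other direction, consider a game satisfying Standing Assumption 1 whose set of variational equilibria has dimension at most three. Theorem 2 yields an $\eta$-enumeration with $O(n+\kappa\ln^2(1/\eta))$ equilibrium computations, for any number of agents and scenarios.

## 6 Concluding remarks

For affine constraints, the number of calls in [1] can be replaced by a polynomial in the certificate size, apart from an additive term linear in $n$ and logarithms in the tolerance. The dependence is linear when the solution set has dimension at most three. From dimension five on, finding a support subsample can be polynomially harder than verifying one, and in dimension five the optimal exponent is exactly $3/2$.

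We have not determined the exponent in dimension four, where it lies in $[1,3/2]$, or above dimension five. For large $m$, our lower and upper bounds on it are of order $\sqrt m$ and $m$, respectively. The lower bounds concern black-box access and do not apply when a description of $F$ is available, as in [2].
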